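\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\boxedtext}[1]{\begin{center}\fbox{\parbox{0.94\textwidth}{#1}}\end{center}}

\title{Learning Log-Concave Distributions in Polynomial Time\\ when an Adversary Perturbs Every Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

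\begin{document}
\maketitle

\begin{abstract}
We study distribution learning when an adversary replaces an $\eps$-fraction of the samples from $P$ (\emph{global} corruptions) and moves the others by $\rho$ on average (\emph{local} corruptions). Existing efficient estimators for this model return a subset of the data, and so need exponentially many samples to approximate $P$ in Wasserstein distance. We show that polynomial time and sample size suffice for every log-concave $P$ on $\R^d$ with covariance at most $I_d$, even if a constant fraction of the samples is replaced and every coordinate of every other sample is moved by a constant. Precisely, for each fixed $\delta>0$, we compute a sampler for a distribution $\hat P$ with $\sW_2(\hat P,P)\le\delta\sqrt d$ whenever $\eps+\rho/\sqrt d\le\delta^{C}$, where $C$ is an absolute constant. The order $\sqrt d$ of the tolerated perturbation is optimal. The algorithm is also agnostic: on a general bounded data distribution, its error is controlled by that of the best diffusion model with Lipschitz denoisers, of any size. The key step is a transfer theorem. It shows that polynomial approximations of Lipschitz maps, built under the Gaussian measure, remain stable under perturbations of order $\sqrt d$ as long as low-degree moments are preserved along the way.
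\end{abstract}

\section{Introduction}

Training data can be corrupted in two different ways. A few samples may be replaced outright, as in classical robust statistics \citep{huber}, or all samples may be moved slightly, as in attacks that alter each pixel of each image. The first kind of corruption is measured in total variation (TV). The second is measured by the Wasserstein distance
\[
\sW_p(P,Q):=\inf\bigl\{(\E|X-X'|^p)^{1/p}: X\sim P,\ X'\sim Q\bigr\}.
\]
\citet{ngs} studied how to learn $P$ under $\sW_1$ when both kinds are present. For $P$ with covariance $\Sigma_P\preceq I_d$, their efficient filter attains error $O(\sqrt{d\eps}+\rho+\sW_1(P_n,P))$, where $\eps$ and $\rho$ are the two corruption levels and $P_n$ is the clean empirical measure.

The natural unit here is $\sqrt d$. A point mass at the mean has error at most $\sqrt d$, and error $\delta\sqrt d$ corresponds to accuracy $\delta$ per coordinate. In this unit, the first two terms above are small when $\eps$ and $\rho/\sqrt d$ are small constants, but the third can be of order one until $n$ is exponential in $d$. No rule for selecting or reweighting samples avoids this. Indeed, every ball of radius $\sqrt d/2$ has mass at most $e^{-0.3d}$ under $\mathcal N(0,I_d)$, so any measure with $e^{o(d)}$ atoms is $\Omega(\sqrt d)$-far from this Gaussian. For this reason, \citet{ngs} turn to $k$-dimensional projections of $P$, where their finite-sample bounds are informative for $k\lesssim\log n$.

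To learn all of $P$, an estimator has to generate new points. It must therefore extract the structure of $P$ from data in which every sample has been tampered with. We ask:
\begin{quote}
\emph{Can a broad nonparametric family be learned in full dimension, in polynomial time, when the local corruptions are as large as a constant multiple of the data itself?}
\end{quote}

\subsection{Our Results}

We answer this question affirmatively for the log-concave family considered by \citet{ngs}. Fix $\delta>0$, and let $P$ be log-concave with $\Sigma_P\preceq I_d$. Given $n\ge C_\delta d^{C_\delta}$ adaptively corrupted samples, our algorithm runs in polynomial time and returns a polynomial map of constant degree. The image $\hat P$ of a Gaussian under this map satisfies
\begin{equation}\label{eq:intro}
\sW_1(\hat P,P)\le \sW_2(\hat P,P)\le\delta\sqrt d\qquad\text{whenever}\qquad \eps+\rho/\sqrt d\le\delta^C
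\end{equation}
(Theorem~\ref{thm:main}). No smoothness or strong convexity is assumed. Since the adversary can translate the data, no estimator tolerates $\rho>\delta\sqrt d$, and so the dependence on $d$ in the corruption budget is optimal. We do not obtain the linear dependence on $\rho$ that filtering achieves with exponentially many samples.

The same algorithm has a guarantee that assumes no clean distribution. For any bounded data distribution, its error is controlled by the excess denoising loss of the best Lipschitz diffusion model (Corollary~\ref{cor:agnostic}). This also gives robust learning of rotated product measures and high-temperature Ising models.

The difficulty lies in the size of the corruptions. Even after Gaussian smoothing, the corrupted law may have relative entropy of order $d$ with respect to the clean one. It can then live on a set of exponentially small clean probability, where a polynomial approximation that is accurate in $L^2(P)$ carries no guarantee. Deleting samples does not help, since all of them may lie in that set.

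Our algorithm reveals each sample gradually through Gaussian noise. At each time, it subtracts the best polynomial prediction of the next increment, using the past residuals as regressors. Whatever the data, the residual path then has nearly the low-degree moments of Brownian motion. It also differs from a true Brownian motion only by an adapted drift, which is the prediction error. Switching this drift on progressively gives a curve from the true Brownian motion to the residual path, and every point of the curve has nearly Gaussian moments. Our transfer theorem (Theorem~\ref{thm:transfer}) shows that, along such a curve, a suitable polynomial approximation of a Lipschitz map behaves like the map itself, up to a factor \emph{independent of its degree}. Small past prediction errors thus imply that a good polynomial predictor exists at present, and Gr\"onwall's inequality completes the argument.

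\subsection{Related Work}

\paragraph{Robust statistics.}
Efficient high-dimensional estimation under TV corruptions began with \citet{dkklms} and \citet{lrv}. Robust distribution learning under Wasserstein loss was developed by \citet{ncg} and \citet{ngs}. \citet{pp} allowed stronger local perturbations and sharpened the dependence on $\eps$ for stable distributions, and \citet{xch} proposed a sample selection rule based on optimal transport. The efficient estimators in this line of work are supported on the data, so the exponential barrier above applies to them. Our passage from adaptive corruptions to i.i.d.\ data is the subsampling argument of \citet{bv}. We include a short proof of the case that we need.

\paragraph{Learning under log-concavity.}
Density estimators for multivariate log-concave laws, such as that of \citet{dks}, use exponentially many samples. \citet{bk} relate regression under a log-concave design to polynomial approximation of Lipschitz functions. Dimension-free approximation rates for strongly log-concave measures have since been obtained \citep{cgmv,gauss}. These results concern approximation under the clean law. A recent preprint separates the cost of learning a distribution from that of learning its score \citep{score}. We know of no earlier subexponential-time guarantee for log-concave distributions under local corruptions of order $\sqrt d$.

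\paragraph{Diffusions and stochastic localization.}
Polynomial score regression was used to learn Gaussian mixtures by \citet{cks} and \citet{gkl}. Their regressors are polynomials in the noisy sample, whereas ours are polynomials in the past residuals. Our observation process is the stochastic localization of \citet{eldan}, and the map that we approximate is a version of the Brownian transport map of \citet{ms}. Representing relative entropy by an adapted drift goes back to F\"ollmer; see \citet{lehec}. For general log-concave laws, we rely on the covariance estimate of \citet{guan}, in the form given by \citet{kl}, who also use it to control the derivative of the localization flow.

\paragraph{Moment matching and polynomial approximation.}
Moment matching transfers guarantees between distributions in testable learning, by means of sandwiching polynomials \citep{gkk}. We use a curve of moment-matching distributions in place of sandwiching. Our approximation lemma uses holomorphic semigroups and conformal maps, following \citet{pisier82}, \citet{mn} and \citet{ei}, together with the Maurey--Pisier rotation argument \citep{pisier86}. The dyadic summation in the transfer theorem is modeled on Young integration \citep{young}.

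\subsection{Notation and Preliminaries}

We write $|\cdot|$ for the Euclidean norm, the Frobenius norm, and the length of an interval. For a random vector $Z$, let $\|Z\|:=(\E|Z|^2)^{1/2}$. For a random $d\times d$ matrix $A$, define the normalized Schatten norm
\[
\|A\|_{(p)}:=\bigl(d^{-1}\,\E\tr[(A^\top A)^{p/2}]\bigr)^{1/p},
\]
which is nondecreasing in $p$. The symbols $C,c,\lesssim$ refer to absolute constants, and subscripts indicate dependence on parameters. As in \citet{ngs}, $\sW_1^\eps(P,Q)$ is the infimum of $\sW_1(P',Q)$ over $P'$ within TV distance $\eps$ of $P$. Running times count real arithmetic operations, with Gaussian sampling and eigendecomposition allowed.

On a Gaussian space, $\Pi_k$ is the projection onto Hermite polynomials of degree $k$, and $\sO_r:=\sum_k r^k\Pi_k$ is the Ornstein--Uhlenbeck operator. Hypercontractivity gives $\|f\|\le3^M\E|f|$ for scalar polynomials $f$ of degree at most $M$.

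\paragraph{Observations and innovations.}
Let $X\sim Q$ be bounded, and let $B$ be an independent Brownian motion. Set
\[
Y_t:=tX+B_t,\qquad \bar X_t:=\E[X\mid\cF_t],\qquad W_t:=Y_t-\int_0^t\bar X_s\,ds,
\]
where $(\cF_t)$ is the filtration of $Y$. The \emph{innovation} $W$ is an $(\cF_t)$-Brownian motion \citep{ls}. We have $\bar X_t=a_t^Q(Y_t)$, where the \emph{denoiser} $a_t^Q(y)$ is the mean of the measure proportional to $e^{\langle y,x\rangle-t|x|^2/2}Q(dx)$. Its Jacobian $\nabla a_t^Q(y)$ is the covariance of that measure, and $d\bar X_t=\nabla a_t^Q(Y_t)\,dW_t$. Comparison with $Y_t/t$ gives $\|X-\bar X_t\|^2\le d/t$.

If $P$ has uniformly Lipschitz denoisers, for instance if it has compact support, then
\begin{equation}\label{eq:entropy}
\int_0^t\|\bar X_s-a_s^P(Y_s)\|^2\,ds\le t\,\sW_2(Q,P)^2 .
\end{equation}
Indeed, by Girsanov's theorem, the left side is twice the relative entropy between the observation processes of $Q$ and $P$ on $[0,t]$. Both are mixtures of Brownian motions with constant drift, so \eqref{eq:entropy} follows from joint convexity of relative entropy.

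If $P$ is log-concave, the Brascamp--Lieb inequality gives $0\preceq\nabla a_t^P\preceq I_d/t$. We use one deeper result \citep{guan,kl}. If $P$ is isotropic, log-concave and compactly supported, and $Z$ is its own observation process, then for all $t>0$,
\begin{equation}\label{eq:guan}
\E\,\#\{\text{eigenvalues of }\nabla a_t^P(Z_t)\text{ that are at least }3\}\le Cd\exp(-t^{-c}).
\end{equation}

\section{Robust Distribution Learning}

We first identify a property of the data distribution that survives corruption and prove the transfer theorem. We then give the algorithm. Deferred proofs are in Appendices~\ref{app:pop} and~\ref{app:finite}.

\subsection{The Population Limit}\label{sec:pop}

Here $Q$ plays the role of the corrupted population.

\boxedtext{\textbf{Setting A:} Fix $\eta\in\{1/4,1/8,\dots\}$ and a positive integer $T\le1/\eta$. The distribution $Q$ is supported in the centered ball of radius $\sqrt d/\eta$, and $W$ is its innovation. Put $h:=\eta^4$ and $p:=20\log_2(1/\eta)$.}

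Divide $[0,T]$ into \emph{blocks} $I_i:=[(i-1)h,ih)$. A \emph{block map} is an $\R^d$-valued function $F$ of a path that depends only on its increments over the blocks. Let $\partial_iF$ be its Jacobian with respect to the $i$th increment. Norms of $\partial_iF$ are always taken under Wiener measure.

\begin{definition}[Regularity]\label{def:regular}
The distribution $Q$ is $(\alpha,\Lambda)$-regular if there are a Lipschitz block map $F$ and numbers $L_i\in[0,1/\eta]$ such that
\[
\|\bar X_T-F(W)\|\le\alpha\sqrt d,\qquad \|\partial_iF\|_{(p)}\le L_i\ \text{ for all }i,\qquad h\sum_iL_i\le\Lambda .
\]
\end{definition}

Regularity allows the denoisers of $Q$ itself to be very rough. In particular, it holds throughout a Wasserstein neighborhood of the log-concave family.

\begin{proposition}[Corrupted log-concave laws are regular]\label{prop:lc}
Under Setting A, let $\eta$ be below an absolute constant. If $\sW_2(Q,P)\le\varrho\sqrt d$ for an isotropic log-concave $P$, then $Q$ is $(\alpha,\Lambda)$-regular with
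\[
\alpha\lesssim\varrho\log(1/\eta)+\eta,\qquad \Lambda\lesssim\log(Tp).
\]
\end{proposition}

The proof in Appendix~\ref{prf:lc} drives the diffusion of $P$ with the innovation of $Q$. It matters that $e^{\Lambda}$ grows only polylogarithmically in $1/\eta$.

The learner cannot compute $W$, and will work with a substitute that has the right moments. Divide each block into $2^{\nu_1}$ equal \emph{cells}, and fix a degree $M$. Both $\nu_1$ and $M$ are specified in Theorem~\ref{thm:transfer}.

\begin{definition}[Pseudo-Brownian paths]
A random path $H$ is pseudo-Brownian if $|\E f(H)-\E f(W)|\le\eta^2\,\E f(W)$ for every nonnegative polynomial $f$ of degree at most $M$ in the cell increments.
\end{definition}

Given a drift process $u$, define the \emph{hybrid} paths
\[
H^s_t:=W_t+\int_0^{s\wedge t}u_v\,dv,\qquad 0\le s,t\le T .
\]

\begin{theorem}[Transfer theorem]\label{thm:transfer}
Under Setting A, there are $D=\exp(O(\log^2(1/\eta)))$ and $C_\eta$ such that the following holds with $M=pD$ and $\nu_1=\lceil\log_2(C_\eta d)\rceil$. Let $F$ be a Lipschitz block map with $\|F(W)\|\le2\sqrt d/\eta$ and $\|\partial_iF\|_{(p)}\le L_i\le1/\eta$. Then there is a polynomial block map $q$ of degree at most $D$, with $\|F(W)-q(W)\|\le4\eta\sqrt d$, that has the following property. Whenever $\sup_t\|u_t\|\le2\sqrt d/\eta$ and all hybrids $H^s$ are pseudo-Brownian,
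\begin{equation}\label{eq:transfer}
\|q(H^{jh})-q(W)\|\le40\sum_{i\le j}L_i\int_{I_i}\bigl(\|u_t\|+\eta\sqrt d\bigr)\,dt+\eta\sqrt d\qquad\text{for all }j\le T/h.
\end{equation}
\end{theorem}

The constant $40$ will be exponentiated by Gr\"onwall's inequality, so it is essential that it does not depend on $D$.

\begin{proof}
For an interval $J$ made of cells, let $\E_J$ integrate out the cell increments in $J$ under Wiener measure. We first choose $q$ so that its Jacobians inherit the bounds on those of $F$ and depend little on any short interval.

\begin{lemma}[Approximation in Schatten norm]\label{lem:approx}
There is a polynomial block map $q$ of degree at most $D=\exp(O(\log^2(1/\eta)))$ such that $\|F(W)-q(W)\|\le4\eta\sqrt d$ and, for all $i$ and all intervals $J\subseteq I_i$ made of cells,
\[
\|\partial_iq\|_{(p)}\le2L_i,\qquad \|\partial_iq-\E_J\partial_iq\|_{(p)}\le6p\,\eta^{-5/2}\sqrt{|J|/h}\;L_i .
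\]
\end{lemma}

The proof is in Appendix~\ref{prf:approx}. These bounds allow $\partial_iq$ to have some very large singular values. The next lemma, proved in Appendix~\ref{prf:interval}, shows that the drift cannot concentrate on the corresponding directions without changing the moments of a hybrid. Write $U_J:=\int_Ju_t\,dt$.

\begin{lemma}[One interval]\label{lem:interval}
Let $J$ be an interval made of cells, with left endpoint $a$. Let $A$ be a $d\times d$ matrix polynomial of degree less than $D$ in the cell increments outside $J$. Then
\[
\|A(H^a)U_J\|\le\|A\|_{(p)}\,\|U_J\|^{1-2/p}\,(8|J|d)^{1/p}.
\]
\end{lemma}

Fix a block $I_i$, and put $A:=\partial_iq$ and $\tau_i:=\int_{I_i}(\|u_t\|+\eta\sqrt d)\,dt$. The map $s\mapsto H^s$ is absolutely continuous, so the ordinary chain rule gives
\begin{equation}\label{eq:chain}
q(H^{ih})-q(H^{(i-1)h})=\int_{I_i}A(H^s)u_s\,ds .
\end{equation}
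Let $\mathcal J_\nu$ be the partition of $I_i$ into $2^\nu$ equal intervals. The matrix $(\E_JA)(H^s)$ is the same for all $s\in J$, and we denote it by $A_J$. We approximate \eqref{eq:chain} by the sums $S_\nu:=\sum_{J\in\mathcal J_\nu}A_JU_J$. By H\"older's inequality and $\tau_i\ge\eta h\sqrt d$,
\begin{equation}\label{eq:level}
\sum_{J\in\mathcal J_\nu}\|U_J\|^{1-2/p}(8|J|d)^{1/p}\le\tau_i^{1-2/p}(8\cdot2^\nu hd)^{1/p}\le\tau_i\,(8\cdot2^\nu\eta^{-6})^{1/p}.
\end{equation}
Let $\nu_0$ be the least integer with $2^{\nu_0}\ge p^2\eta^{-5}$, and take $C_\eta$ large enough that $\nu_1\ge\nu_0$. Our choice of $p$ ensures that $16p^2\eta^{-11}\le2^p$. Hence \eqref{eq:level} is at most $2\tau_i2^{l/p}$ at level $\nu=\nu_0+l$. Since $\E_J$ is a contraction, the two lemmas give $\|S_{\nu_0}\|\le4L_i\tau_i$.

For $J\in\mathcal J_{\nu_0+l}$ with $l\ge1$, let $J^+$ be its parent and $J'$ its sibling. Then $\E_JA-\E_{J^+}A=\E_J(A-\E_{J'}A)$ does not depend on the increments in $J$, and its $(p)$-norm is at most $6\cdot2^{-l/2}L_i$. Therefore
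\[
\|S_{\nu_0+l}-S_{\nu_0+l-1}\|=\Bigl\|\sum_{J\in\mathcal J_{\nu_0+l}}(A_J-A_{J^+})U_J\Bigr\|\le12\cdot2^{-l/2+l/p}L_i\tau_i .
\]
As $p\ge40$, summing over $l$ yields $\|S_{\nu_1}\|\le40L_i\tau_i$.

It remains to compare $S_{\nu_1}$ with \eqref{eq:chain}. For a cell $J$, the function $|A-\E_JA|^2$ is a nonnegative polynomial. The Cauchy--Schwarz inequality, the pseudo-Brownian property and Lemma~\ref{lem:approx} thus give, for $s\in J$,
\[
\E\bigl|(A(H^s)-A_J)u_s\bigr|\le\sqrt{2d}\,\|A-\E_JA\|_{(2)}\|u_s\|\lesssim_\eta2^{-\nu_1/2}d .
\]
Summing over blocks, we can write $\Xi:=q(H^{jh})-q(W)$ as $\Xi_1+\Xi_2$, where $\|\Xi_1\|\le40\sum_{i\le j}L_i\tau_i$ and $\E|\Xi_2|\lesssim_\eta2^{-\nu_1/2}d$. Moreover, $\E|\Xi|^4\lesssim_\eta d^2$, by the pseudo-Brownian property applied to $|q|^4$ and hypercontractivity. Now $|\Xi|\le|\Xi_1|+\min\{|\Xi|,|\Xi_2|\}$, and H\"older's inequality gives
\[
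\bigl\|\min\{|\Xi|,|\Xi_2|\}\bigr\|\le(\E|\Xi_2|)^{1/3}(\E|\Xi|^4)^{1/6}\lesssim_\eta(2^{-\nu_1}d)^{1/6}\sqrt d .
\]
This is at most $\eta\sqrt d$ once $C_\eta$ is large enough.
\end{proof}

\subsection{Finite-Sample Algorithms}\label{sec:finite}

We next give an algorithm for i.i.d.\ samples from $Q$, and then extend it to adaptive corruptions.

Divide each cell into equal \emph{steps} of length $\Delta$. Let $G(w)$ be the vector of cell increments of a path $w$, scaled so that $G(W)$ is standard Gaussian. Let $\phi$ list the orthonormal Hermite polynomials of degree at most $M$ in this vector. Let $\psi$ list the orthonormal Hermite polynomials of degree at most $D$ in the block increments. Given matrices $\Theta_0,\Theta_1,\dots$ and a radius $R$, define the \emph{residual path} $V$ recursively by
\begin{equation}\label{eq:residual}
V_t:=Y_t-\int_0^tb_s\,ds,\qquad b_s:=\Theta_k\phi_k\quad\text{for }s\in[k\Delta,(k+1)\Delta),
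\end{equation}
where
\[
\phi_k:=\phi\bigl(G(V_{\cdot\wedge k\Delta})\bigr)\one_{E_k},\qquad E_k:=\bigl\{|G(V_{\cdot\wedge l\Delta})|\le R\text{ for all }l\le k\bigr\}.
\]
The events $E_k$ serve only to keep the features bounded. Computing $\phi_k$ requires $X$, the matrices $\Theta_0,\dots,\Theta_{k-1}$, and the values of $B$ on the step grid.

\boxedtext{\textbf{Algorithm 1:} \textsc{ResidualRegression}\\[2pt]
\textbf{Input:} $\eta$, $T$, and samples from $Q$. The parameters $R,\lambda,\Delta,n_0$ are set in Lemma~\ref{lem:regression}. Each use of $\hat\E$ averages over $n_0$ fresh pairs $(X,B)$.
\begin{enumerate}
\item For $k=0,\dots,T/\Delta-1$, set $\Theta_k\gets\arg\min_\Theta\ \hat\E|X-\Theta\phi_k|^2+\lambda|\Theta|^2$.
\item Set $\hat\Theta\gets\hat\E[X\psi(V)^\top\one_{E_{T/\Delta}}]$.
\item Return $\hat q:=\hat\Theta\psi$. The estimate $\hat P$ is the law of $\hat q$ evaluated on Brownian increments.
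\end{enumerate}}

\begin{theorem}\label{thm:regular}
Under Setting A, Algorithm 1 uses at most $C_\eta d^{C_\eta}$ samples and operations. If $Q$ is $(\alpha,\Lambda)$-regular, then with probability at least $0.98$,
\[
\sW_2(\hat P,Q)\le\sqrt{d/T}+Ce^{40\Lambda}(\alpha+\eta)\sqrt d .
\]
\end{theorem}

\begin{proof}
Condition on the learned matrices, and consider a fresh pair $(X,B)$. Define
\[
u_t:=(\bar X_t-b_t)\one_{E_k}\quad\text{for }t\in[k\Delta,(k+1)\Delta),
\]
and let $H^s$ be the associated hybrids. On $E_k$, the path $\hat W:=H^T$ agrees with $V$ up to time $(k+1)\Delta\wedge T$. The following lemma holds for every $Q$ in Setting A.

\begin{lemma}[Regression guarantees]\label{lem:regression}
One can choose $R,\lambda^{-1},\Delta^{-1},n_0\le C_\eta d^{C_\eta}$ so that, with probability at least $0.98$, the following hold for all polynomial block maps $f$ of degree at most $D$ with $\|f(W)\|\le3\sqrt d/\eta$.
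\begin{enumerate}
\item[(a)] Every hybrid $H^s$ is pseudo-Brownian, and $\sup_t\|u_t\|\le2\sqrt d/\eta$.
\item[(b)] If $t\in I_j$ and $f$ depends only on the first $j-1$ blocks, then $\|u_t\|\le\|\bar X_t-f(\hat W)\|+\eta\sqrt d$.
\item[(c)] $\|\hat q(W)-f(W)\|\lesssim\|\bar X_T-f(\hat W)\|+\eta\sqrt d$.
\end{enumerate}
\end{lemma}

The proof in Appendix~\ref{prf:regression} derives (a) from the normal equations: a drift that is orthogonal to low-degree polynomials cannot change low-degree moments.

Let $F$ and $L_i$ be as in Definition~\ref{def:regular}. We may assume $\alpha\le1/\eta$, since otherwise we can take $F=0$. Thus $\|F(W)\|\le2\sqrt d/\eta$. Let $q$ be given by Theorem~\ref{thm:transfer}, and put $e_j:=\|q(H^{jh})-q(W)\|$. Let $F_j$ and $q_j$ be obtained from $F$ and $q$ by integrating out all blocks after the $j$th. After time $jh$, the increments of $H^{jh}$ are those of $W$ and are independent of $\cF_{jh}$. Hence $q_j(\hat W)=\E[q(H^{jh})\mid\cF_{jh}]$. For $t\in I_j$, we decompose
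\begin{align*}
\bar X_t-q_{j-1}(\hat W)={}&\E[\bar X_T-F(W)\mid\cF_t]+\E[F_j(W)-F_{j-1}(W)\mid\cF_t]\\
&+\E[F(W)-q(H^{(j-1)h})\mid\cF_{(j-1)h}].
\end{align*}
The first term has norm at most $\alpha\sqrt d$. By the Gaussian Poincar\'e inequality, the second has norm at most $L_j\sqrt{hd}\le\eta\sqrt d$. The third has norm at most $4\eta\sqrt d+e_{j-1}$. With $\beta:=(\alpha+7\eta)\sqrt d$, part (b) therefore gives
\[
\|u_t\|+\eta\sqrt d\le\beta+e_{j-1},\qquad t\in I_j .
\]
By part (a), we may insert this into \eqref{eq:transfer}, which yields
\[
\beta+e_j\le2\beta+40h\sum_{i\le j}L_i(\beta+e_{i-1}).
\]
The discrete Gr\"onwall inequality gives $\beta+e_{T/h}\le2\beta e^{40\Lambda}$. Since $\|\bar X_T-q(W)\|\le\beta$, it follows that $\|\bar X_T-q(\hat W)\|\le2\beta e^{40\Lambda}$. By part (c), $\|\hat q(W)-q(W)\|\lesssim\beta e^{40\Lambda}$. Finally,
\[
\sW_2(\hat P,Q)\le\|\hat q(W)-q(W)\|+\|q(W)-\bar X_T\|+\|\bar X_T-X\|,
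\]
and the last term is at most $\sqrt{d/T}$. For the running time, note that $G(w)$ has $O_\eta(d^2)$ coordinates, so there are at most $(C_\eta d^2)^M$ features.
\end{proof}

We now turn to the corruption model of \citet{ngs}.

\boxedtext{\textbf{Setting B:} Let $P$ be log-concave, with arbitrary mean and $\Sigma_P\preceq I_d$. Let $P_n$ be the empirical measure of $n$ i.i.d.\ samples from $P$. After inspecting them, an adversary gives the learner $n$ points whose empirical measure $\tilde P_n$ satisfies $\sW_1^\eps(\tilde P_n,P_n)\le\rho$.}

\begin{theorem}[Robust learning in polynomial time]\label{thm:main}
There is an absolute constant $C_1$ such that the following holds for every $0<\delta<1/2$. Under Setting B, suppose that $\eps+\rho/\sqrt d\le\delta^{C_1}$ and $n\ge C_\delta d^{C_\delta}$. Then, in time $C_\delta d^{C_\delta}+\poly(n,d)$, one can compute a polynomial map of degree at most $C_\delta$, in $d\cdot\poly(1/\delta)$ standard Gaussian variables, whose law $\hat P$ satisfies
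\[
\sW_2(\hat P,P)\le\delta\sqrt d
\]
with probability at least $0.9$. The only input besides the data is $\delta$.
\end{theorem}

\begin{proof}
We reduce to Setting A in two steps, proved in Appendices~\ref{prf:subsample} and~\ref{prf:whiten}.

\begin{lemma}[Subsampling]\label{lem:subsample}
Let $P$ be any law with mean $\mu$ such that $\E_P|X-\mu|^2\le d$ and $\E_P|X-\mu|^4\lesssim d^2$. Suppose that its samples are corrupted as in Setting B, with $\eps+\rho/\sqrt d\le\kappa\le0.1$. For any $n'$, if $n\ge\poly(n',d,1/\kappa)$, then one can efficiently produce $n'$ points whose joint law is within TV distance $0.01$ of a mixture of product laws $Q^{\otimes n'}$. Each $Q$ is supported on a set of diameter at most $3\kappa^{-1/4}\sqrt d$, and $\sW_2(Q,P)\lesssim\kappa^{1/4}\sqrt d$ with probability at least $0.95$ over the mixture.
\end{lemma}

\begin{lemma}[Whitening]\label{lem:whiten}
Let $P$ be as in Setting B. Let $X\sim Q$, where $\sW_2(Q,P)\le\gamma\sqrt d$ and $Q$ is supported on a set of diameter $K\sqrt d$. Let $\xi$ be independent and uniform on $[-\sqrt3,\sqrt3]^d$. From $\poly(d,K,1/\gamma,1/\delta)$ samples, one can efficiently compute $\hat\mu$ and $\delta I_d\preceq S\preceq\sqrt2I_d$ with the following property. With probability at least $0.99$, the law $Q_0$ of $S^{-1}(X+\delta\xi-\hat\mu)$ is within $\sW_2$ distance $5\gamma\sqrt d/\delta$ of an isotropic log-concave law, and is supported in the centered ball of radius $(K+1)\sqrt d/\delta$.
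\end{lemma}

Put $\kappa:=\delta^{C_1}$ and $T:=\lceil\delta^{-2}\rceil$, and take a dyadic $\eta\in(\kappa/2,\kappa]$. The fourth moment condition holds by Borell's lemma. Apply the two lemmas, with $\gamma\asymp\kappa^{1/4}$ and $K=3\kappa^{-1/4}$. For large $C_1$, the resulting $Q_0$ falls under Setting A, and Proposition~\ref{prop:lc} applies with $\varrho\lesssim\kappa^{1/4}/\delta$. By Theorem~\ref{thm:regular}, Algorithm 1 returns $\hat P_0$ with
\[
\frac{\sW_2(\hat P_0,Q_0)}{\sqrt d}\le\delta+\Bigl(\frac{\log(1/\kappa)}{\delta}\Bigr)^{C}\kappa^{1/4},
\]
where $C$ does not depend on $C_1$. This is at most $2\delta$ when $C_1$ is large. Let $\hat P$ be the image of $\hat P_0$ under $x\mapsto\hat\mu+Sx$. Then
\[
\sW_2(\hat P,P)\le(2\sqrt2\,\delta+\delta+\gamma)\sqrt d\lesssim\delta\sqrt d .
\]
The failure probabilities sum to $0.09$. Rescaling $\delta$ and enlarging $C_1$ completes the proof.
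\end{proof}

\begin{remark}[Parameter dependence]
The exponent of $d$ in the running time is $O(M)=\exp(O(\log^2(1/\delta)))$, so the algorithm is not practical as stated. The order of the corruption budget cannot be improved in $d$. Indeed, the observation $\tilde P_n=\delta_0$ is consistent with a point mass at either $x$ or $-x$ whenever $|x|=\rho$, which forces error at least $\rho$.
\end{remark}

\subsection{Other Distribution Families and Agnostic Learning}\label{sec:other}

Algorithm 1 does not use log-concavity. For a general $Q$, define
\[
\mathrm{OPT}_K(Q):=\inf_f\int_0^{2T}\|\bar X_t-f_t(Y_t)\|^2\,dt,
\]
where the infimum is over measurable families of $K$-Lipschitz maps $f_t:\R^d\to\R^d$. This is the smallest excess denoising loss of a diffusion model with $K$-Lipschitz denoisers. The maps $f_t$ need not have short descriptions or be efficiently computable.

\begin{corollary}[Agnostic guarantee]\label{cor:agnostic}
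For all $K$ and $T$, there is $C_{K,T}$ such that, under Setting A with $\eta\le1/C_{K,T}$, Algorithm 1 satisfies
\[
\sW_2(\hat P,Q)\le\sqrt{d/T}+C_{K,T}\Bigl(\sqrt{\mathrm{OPT}_K(Q)}+\eta\sqrt d\Bigr)
\]
with probability at least $0.98$.
\end{corollary}

The proof is in Appendix~\ref{prf:agnostic}. If the denoisers of $P$ are $K$-Lipschitz, then \eqref{eq:entropy} gives $\mathrm{OPT}_K(Q)\le2T\,\sW_2(Q,P)^2$. We may therefore apply Lemma~\ref{lem:subsample}, center the data at one sample, and run Algorithm 1. This extends Theorem~\ref{thm:main} to every such $P$ that meets the moment conditions of the lemma, with $\delta^{C_1}$ and the other constants replaced by positive constants depending on $K$ and $\delta$. Examples include all rotations of product measures on $[-1,1]^d$, for which $K=1$. They also include Ising models with interaction matrix $0\preceq J\preceq(1-1/K)I_d$, whose covariance is at most $KI_d$ under every external field \citep{ekz}.

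\section{Robust Stochastic Optimization}

Wasserstein distributionally robust optimization selects a loss $\ell$ from a class $\mathcal L$ by minimizing its worst expected value over a Wasserstein ball \citep{mek}. A ball centered on polynomially many data points may need radius $\Omega(\sqrt d)$ to contain $P$. \citet{ngs} justify smaller radii for losses that depend on few linear features. For log-concave data, centering the ball at our generated distribution makes that assumption unnecessary.

\begin{corollary}
On the event in Theorem~\ref{thm:main}, the following holds simultaneously for all classes $\mathcal L$ of Lipschitz losses. If $\hat\ell$ minimizes $\mathcal R(\ell):=\sup\{\E_{P'}[\ell]:\sW_1(P',\hat P)\le\delta\sqrt d\}$ over $\mathcal L$, then
\[
\E_P[\hat\ell]\le\mathcal R(\hat\ell)\le\inf_{\ell\in\mathcal L}\bigl\{\E_P[\ell]+2\delta\sqrt d\,\|\ell\|_{\mathrm{Lip}}\bigr\}.
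\]
\end{corollary}

\begin{proof}
The ball contains $P$, which gives the first inequality. Each of its members is within $\sW_1$ distance $2\delta\sqrt d$ of $P$, which gives the second.
\end{proof}

For losses that are $1$-Lipschitz in the per-coordinate norm $|x|/\sqrt d$, the excess risk is thus at most $2\delta$, whatever the complexity of $\mathcal L$. The center is computed once, in polynomial time. The cost of the subsequent minimization depends on $\mathcal L$.

\section{Concluding Remarks and Future Work}

We have shown that log-concave distributions can be learned to any fixed per-coordinate accuracy in polynomial time, under local and global corruptions of the largest possible order. Several questions remain open.
\begin{itemize}
\item Our error per coordinate is a small power of $\eps+\rho/\sqrt d$. Can an efficient algorithm achieve $\sW_1$ error $O(\rho+\sqrt{d\eps})+\delta\sqrt d$? The main loss in our analysis is the factor $e^{40\Lambda}$.
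\item Can one estimator achieve error $\delta\sqrt k$ on all $k$-dimensional projections, for all $k$? Filtering covers $k\lesssim\log n$, and Theorem~\ref{thm:main} covers $k$ proportional to $d$.
\item Can the exponent of $d$ be reduced to $\poly(1/\delta)$? The bottleneck is the degree in Lemma~\ref{lem:approx}.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.27425(2026)]{score} Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.
\bibitem[arXiv:2612.44755(2027)]{gauss} Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755, 2027.
\bibitem[Bizeul and Klartag(2025)]{bk} P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.
\bibitem[Blanc and Valiant(2025)]{bv} G.~Blanc and G.~Valiant. Adaptive and oblivious statistical adversaries are equivalent. In \emph{STOC}, 2025.
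\bibitem[Chandrasekaran et~al.(2026)]{cgmv} G.~Chandrasekaran, J.~Gaitonde, A.~Moitra, and A.~Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.
\bibitem[Chen et~al.(2024)]{cks} S.~Chen, V.~Kontonis, and K.~Shah. Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893, 2024.
\bibitem[Diakonikolas et~al.(2016)]{dkklms} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high dimensions without the computational intractability. In \emph{FOCS}, 2016.
\bibitem[Diakonikolas et~al.(2017)]{dks} I.~Diakonikolas, D.~Kane, and A.~Stewart. Learning multivariate log-concave distributions. In \emph{COLT}, 2017.
\bibitem[Eldan(2013)]{eldan} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom.\ Funct.\ Anal.}, 23, 2013.
\bibitem[Eldan et~al.(2022)]{ekz} R.~Eldan, F.~Koehler, and O.~Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab.\ Theory Related Fields}, 182, 2022.
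\bibitem[Eskenazis and Ivanisvili(2020)]{ei} A.~Eskenazis and P.~Ivanisvili. Polynomial inequalities on the Hamming cube. \emph{Probab.\ Theory Related Fields}, 178, 2020.
\bibitem[Gatmiry et~al.(2024)]{gkl} K.~Gatmiry, J.~Kelner, and H.~Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.
\bibitem[Gelbrich(1990)]{gelbrich} M.~Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math.\ Nachr.}, 147, 1990.
\bibitem[Gollakota et~al.(2023)]{gkk} A.~Gollakota, A.~Klivans, and P.~Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In \emph{STOC}, 2023.
\bibitem[Guan(2024)]{guan} Q.~Guan. A note on Bourgain's slicing problem. arXiv:2412.09075, 2024.
\bibitem[Huber(1964)]{huber} P.~J. Huber. Robust estimation of a location parameter. \emph{Ann.\ Math.\ Statist.}, 35, 1964.
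\bibitem[Klartag and Lehec(2025)]{kl} B.~Klartag and J.~Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025.
\bibitem[Lai et~al.(2016)]{lrv} K.~Lai, A.~Rao, and S.~Vempala. Agnostic estimation of mean and covariance. In \emph{FOCS}, 2016.
\bibitem[Lehec(2013)]{lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.}, 49, 2013.
\bibitem[Liptser and Shiryaev(2001)]{ls} R.~Liptser and A.~Shiryaev. \emph{Statistics of Random Processes I}. Springer, 2001.
\bibitem[Mendel and Naor(2014)]{mn} M.~Mendel and A.~Naor. Nonlinear spectral calculus and super-expanders. \emph{Publ.\ Math.\ IH\'ES}, 119, 2014.
\bibitem[Mikulincer and Shenfeld(2024)]{ms} D.~Mikulincer and Y.~Shenfeld. The Brownian transport map. \emph{Probab.\ Theory Related Fields}, 190, 2024.
\bibitem[Mohajerin~Esfahani and Kuhn(2018)]{mek} P.~Mohajerin~Esfahani and D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Math.\ Program.}, 171, 2018.
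\bibitem[Nietert et~al.(2023)]{ncg} S.~Nietert, R.~Cummings, and Z.~Goldfeld. Robust estimation under the Wasserstein distance. arXiv:2302.01237, 2023.
\bibitem[Nietert et~al.(2024)]{ngs} S.~Nietert, Z.~Goldfeld, and S.~Shafiee. Robust distribution learning with local and global adversarial corruptions. In \emph{COLT}, 2024.
\bibitem[Pisier(1982)]{pisier82} G.~Pisier. Holomorphic semi-groups and the geometry of Banach spaces. \emph{Ann.\ of Math.}, 115, 1982.
\bibitem[Pisier(1986)]{pisier86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}. Springer, 1986.
\bibitem[Pisier and Xu(2003)]{px} G.~Pisier and Q.~Xu. Non-commutative $L^p$-spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~2, 2003.
\bibitem[Pittas and Pensia(2024)]{pp} T.~Pittas and A.~Pensia. Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. arXiv:2410.17230, 2024.
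\bibitem[Xu et~al.(2026)]{xch} Y.~Xu, Z.~Chen, and J.~Huang. Wasserstein filtering: a sample selection method for robust distribution learning. arXiv:2608.13418, 2026.
\bibitem[Young(1936)]{young} L.~C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.}, 67, 1936.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:pop}}\label{app:pop}

\subsection{Proof of Proposition~\ref{prop:lc}}\label{prf:lc}

By conditioning $P$ on a large ball and restoring isotropy, we may assume that it has compact support, at the cost of increasing $\varrho$ by $\eta^2$. Write $a_t:=a_t^P$, and let $Z$ solve
\[
dZ_t=a_t(Z_t)\,dt+dW_t,\qquad Z_0=0,
\]
where $W$ is the innovation of $Q$. Then $Z$ has the law of the observation process of $P$. Put $\bar Z_t:=a_t(Z_t)$ and $\Gamma_t:=\nabla a_t(Z_t)$. The process $\bar Z$ is an $(\cF_t)$-martingale with $\bar Z_0=0$ and $d\bar Z_t=\Gamma_t\,dW_t$. By \eqref{eq:guan} and $\Gamma_t\preceq I_d/t$, we have $\E|\Gamma_t|^2\lesssim d$. Hence
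\begin{equation}\label{eq:increments}
\|\bar Z_t-\bar Z_s\|^2\lesssim|t-s|\,d .
\end{equation}

\paragraph{Step 1: the two posterior means are close.}
Let $v_t:=\bar X_t-a_t(Y_t)$. By \eqref{eq:entropy},
\begin{equation}\label{eq:junk}
\int_0^t\|v_s\|^2\,ds\le t\varrho^2d\qquad\text{for all }t.
\end{equation}
Couple $X$ optimally with $X'\sim P$, independently of $B$. Since $a_s$ is $1/s$-Lipschitz, comparing $Y_s$ with $sX'+B_s$ gives $\|a_s(Y_s)\|\le\varrho\sqrt d+\|\bar Z_s\|$. Now
\[
\frac{d}{dt}(Y_t-Z_t)=v_t+a_t(Y_t)-a_t(Z_t),
\]
so $\|Y_h-Z_h\|/h\lesssim(\varrho+\sqrt h)\sqrt d$. The Lipschitz bound also gives $\frac{d}{dt}(|Y_t-Z_t|/t)\le|v_t|/t$. By \eqref{eq:junk}, $\int_s^{2s}\|v_t\|\,dt/t\le\sqrt2\,\varrho\sqrt d$ for every $s>0$. Summing over dyadic intervals, we obtain
\[
\|a_t(Y_t)-\bar Z_t\|\le\|Y_t-Z_t\|/t\lesssim\bigl(\varrho\log(1/\eta)+\sqrt h\bigr)\sqrt d,\qquad h\le t\le2T .
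\]
By \eqref{eq:junk} again, some $t\in[T,2T]$ has $\|v_t\|^2\le2\varrho^2d$. Since $\bar X-\bar Z$ is a martingale,
\begin{equation}\label{eq:step1}
\|\bar X_T-\bar Z_T\|\le\|\bar X_t-\bar Z_t\|\lesssim\bigl(\varrho\log(1/\eta)+\eta\bigr)\sqrt d .
\end{equation}

\paragraph{Step 2: reduction to block increments.}
Let $F(W)$ be the conditional expectation of $\bar Z_T$ given the block increments of $W$. Consider the Euler scheme
\[
z_0=0,\qquad z_{i+1}=z_i+h\,a_{ih}(z_i)+W_{(i+1)h}-W_{ih}.
\]
By \eqref{eq:increments}, its errors $r_i:=\|Z_{ih}-z_i\|$ satisfy $r_1\le Ch\sqrt{hd}$ and $r_{i+1}\le(1+1/i)r_i+Ch\sqrt{hd}$. Thus $r_i/i\le Ch\sqrt{hd}\sum_{l\le i}1/l$. Since $a_T(z_{T/h})$ is a function of the block increments,
\[
\|\bar Z_T-F(W)\|\le\|\bar Z_T-a_T(z_{T/h})\|\le r_{T/h}/T\lesssim\sqrt{hd}\log(1/\eta)\lesssim\eta\sqrt d .
\]
Together with \eqref{eq:step1}, this gives the stated bound on $\alpha$.

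\paragraph{Step 3: Jacobian bounds.}
Let $\Phi(s,t)$ solve $\partial_t\Phi(s,t)=\Gamma_t\Phi(s,t)$ with $\Phi(s,s)=I_d$. Then $\|\Phi(s,t)\|_{\mathrm{op}}\le t/s$. Write $W$ as its piecewise linear interpolation over the blocks plus independent Brownian bridges, so that $F$ is an average over the bridges. Since $P$ has compact support, $\nabla a_t$ is bounded and continuous. Hence $F$ is Lipschitz, and differentiating the equation for $Z$ gives
\[
\partial_iF=\frac1h\int_{I_i}\E[\Gamma_T\Phi(s,T)\mid\text{block increments}]\,ds .
\]
Set $t_0:=p^{-2/c}$, with $c$ as in \eqref{eq:guan}. We claim that
\begin{equation}\label{eq:jac}
\|\Gamma_T\Phi(s,T)\|_{(p)}\lesssim1/\max\{s,t_0\}.
\end{equation}
For $s\ge t_0$, this holds even in operator norm. For $s<t_0$, we factor $\Phi(s,T)=\Phi(t_0,T)\Phi(s,t_0)$, so it suffices to show that $\|\Phi(s,t_0)\|_{(p)}\lesssim1$. Let $\tilde\Phi$ be the flow obtained by capping the eigenvalues of $\Gamma_t$ at $3$. Then $\|\tilde\Phi(s,t)\|_{\mathrm{op}}\le e^3$ for $s\le t\le1$, and Duhamel's formula reads
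\[
\Phi(s,t_0)-\tilde\Phi(s,t_0)=\int_s^{t_0}\Phi(t,t_0)\,(\Gamma_t-3I_d)_+\,\tilde\Phi(s,t)\,dt .
\]
For $t\le t_0$, we have $t^{-c}/p\ge t^{-c/2}$, so \eqref{eq:guan} gives $\|(\Gamma_t-3I_d)_+\|_{(p)}\lesssim t^{-1}\exp(-t^{-c/2})$. The integral therefore has $(p)$-norm at most $C\int_0^1t^{-2}\exp(-t^{-c/2})\,dt\lesssim1$, which proves \eqref{eq:jac}.

By Jensen's inequality, we may take $L_i:=\frac Ch\int_{I_i}ds/\max\{s,t_0\}$. Then $L_i\le Cp^{2/c}\le1/\eta$ for small $\eta$, and $h\sum_iL_i\lesssim1+\log(T/t_0)\lesssim\log(Tp)$. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}\label{prf:approx}

Let $\mathcal X_p$ be the space of complex matrix-valued functions of $G(W)$ with norm $\|\cdot\|_{(p)}$. The normalized block increments are orthonormal linear functions of $G(W)$. Hence each $\Pi_k$ preserves functions of the block increments, and it also commutes with each $\E_J$.

\paragraph{Step 1: a low-degree substitute for $\sO_r$.}
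For real $w$, the operator $\sO_{\tanh w}$ is an average, and hence a contraction on $\mathcal X_{2p}$. For $|\operatorname{Im}w|\le\pi/4$, we have $|\tanh w|\le1$, so it is a contraction on $\mathcal X_2$. With $\omega:=1/(p-1)$, the complex interpolation space $[\mathcal X_{2p},\mathcal X_2]_\omega$ equals $\mathcal X_p$ isometrically \citep{px}. Apply Stein's interpolation theorem on the strip between the real axis and the line $\operatorname{Im}w=y$, for each $0<|y|\le\pi/4$. It shows that $\sO_{\tanh w}$ is a contraction on $\mathcal X_p$ whenever $|\operatorname{Im}w|\le\omega\pi/4$.

The function $\operatorname{artanh}$ maps the unit disk onto the strip $|\operatorname{Im}w|<\pi/4$. Put $\chi(z):=\tanh(\omega\operatorname{artanh}z)$, and expand
\[
\sO_{\chi(z)}=\sum_{j\ge0}z^j\mathsf C_j,\qquad|z|<1 .
\]
Since $\chi(0)=0$, each $\mathsf C_j$ is a real linear combination of $\Pi_0,\dots,\Pi_j$. By Cauchy's estimates, applied first to polynomials, each $\mathsf C_j$ is a contraction on $\mathcal X_p$. In particular, $\mathsf C_1=\omega\Pi_1$ gives
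\begin{equation}\label{eq:pi1}
\|\Pi_1\|_{\mathcal X_p\to\mathcal X_p}\le p .
\end{equation}
Let $r:=1-\eta^5$, and let $z_0\in(0,1)$ solve $\chi(z_0)=r$. Then $\frac{1-z_0}{1+z_0}=(\frac{1-r}{1+r})^{p-1}$, so $1-z_0\ge(\eta^5/2)^{p-1}$. Hence there is $D=\exp(O(\log^2(1/\eta)))$ with $z_0^D/(1-z_0)\le\eta^2$. The operator
\[
\sM:=\sum_{j<D}z_0^j\mathsf C_j=:\sum_kc_k\Pi_k,\qquad c_k=0\text{ for }k\ge D,
\]
is then within $\eta^2$ of $\sO_r$ in operator norm on $\mathcal X_p$. Thus $\|\sM\|_{\mathcal X_p\to\mathcal X_p}\le2$, and $|c_k-r^k|\le\eta^2$ for all $k$.

\paragraph{Step 2: the polynomial.}
Define
\[
q:=\Pi_0F+\sum_{k<D}c_kr^k\,\Pi_{k+1}F .
\]
Since $\partial_i\Pi_{k+1}=\Pi_k\partial_i$, we have $\partial_iq=\sM\sO_r\partial_iF$, and so $\|\partial_iq\|_{(p)}\le2L_i$. Next, $|1-c_kr^k|\le\eta^2+(1-r^{2k})$ and $(1-r^{2k})^2\le2k\eta^5$. Also, $\sum_kk\|\Pi_kF\|^2=h\sum_i\E|\partial_iF|^2\le d/\eta^3$. Therefore
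\[
\|F(W)-q(W)\|\le\eta^2\|F(W)\|+\sqrt{2\eta^2d}\le4\eta\sqrt d .
\]

\paragraph{Step 3: dependence on a short interval.}
Put $A:=\partial_iF$, viewed as a function of the normalized block increments $g=(g_1,g_2,\dots)$. Let $\sigma:=\sqrt{1-r^2}\ge\eta^{5/2}$. Gaussian integration by parts gives, for all $x$ and $\xi$,
\[
\nabla(\sO_rA)(x)[\xi]=\frac r\sigma\,\bigl(\Pi_1[A(rx+\sigma\,\cdot)]\bigr)(\xi).
\]
By \eqref{eq:pi1}, this has $(p)$-norm at most $pL_i/\sigma$ when $x$ and $\xi$ are independent standard Gaussian vectors. By Jensen's inequality, the same holds if all blocks of $\xi$ other than the $i$th are set to zero.

Resampling the cell increments in $J$ replaces $g_i$ by a standard Gaussian vector with correlation $1-|J|/h$. We can realize this as $\cos(\theta_0)g_i+\sin(\theta_0)g_i'$, where $g_i'$ is an independent copy of $g_i$ and $\theta_0=\arccos(1-|J|/h)\le3\sqrt{|J|/h}$. Along the rotation from $0$ to $\theta_0$, position and velocity are independent standard Gaussian vectors. Integrating along the rotation and applying Jensen's inequality gives
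\[
\|\sO_rA-\E_J\sO_rA\|_{(p)}\le3\sqrt{|J|/h}\;pL_i/\sigma .
\]
Applying $\sM$, which commutes with $\E_J$, completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:interval}}\label{prf:interval}

Let $b$ be the right endpoint of $J$, and let $x$ and $y$ be the increments of $H^a$ and $H^b$ over $J$. Then $U_J=y-x$. The two hybrids have the same increments outside $J$, so $A(H^a)=A(H^b)$. Put $S:=(A^\top A)^{p/2}$, which is a matrix polynomial because $p$ is even. Consider the function
\[
f(w):=(w_b-w_a)^\top S(w)\,(w_b-w_a).
\]
It is a nonnegative polynomial of degree at most $pD=M$. By independence of Brownian increments, $\E f(W)=|J|\,d\,\|A\|_{(p)}^p$. Since both hybrids are pseudo-Brownian,
\[
\E[U_J^\top S(H^a)U_J]\le2\E f(H^a)+2\E f(H^b)\le8|J|\,d\,\|A\|_{(p)}^p .
\]
Finally, H\"older's inequality in an eigenbasis of $A^\top A$ gives
\[
\E|A(H^a)U_J|^2\le\bigl(\E|U_J|^2\bigr)^{1-2/p}\bigl(\E[U_J^\top S(H^a)U_J]\bigr)^{2/p},
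\]
and the lemma follows. \qed

\section{Proofs for Sections~\ref{sec:finite} and~\ref{sec:other}}\label{app:finite}

\subsection{Proof of Lemma~\ref{lem:regression}}\label{prf:regression}

In this proof, $\poly$ denotes a quantity bounded by $C_\eta d^{C_\eta}$. We choose, in this order, the radius $R$, a tolerance $\zeta\le1$, the penalty $\lambda$, the step $\Delta$, and the batch size $n_0$. Each $\poly$ factor multiplying a power of $\zeta$ or $\Delta$ is independent of those two parameters. Let $N$ be the number of cells, and set
\[
R:=2\eta^{-2}\bigl(\sqrt{Nd}+\sqrt{Td}/\eta\bigr).
\]
Then $|\phi_k|\le\poly$.

\paragraph{Ridge regression.}
Take $\lambda:=\zeta^2\eta^2/(4d)$, and condition on $\Theta_0,\dots,\Theta_{k-1}$. The population ridge solution $\Theta^*$ satisfies $\lambda|\Theta^*|^2\le d/\eta^2$ and $\E[(X-\Theta^*\phi_k)\phi_k^\top]=\lambda\Theta^*$. The latter matrix thus has norm at most $\zeta/2$. Moreover, $\Theta^*=\E[X\phi_k^\top](\E[\phi_k\phi_k^\top]+\lambda I)^{-1}$, and $\Theta_k$ is the same expression with empirical means. All entries are polynomially bounded. By Hoeffding's inequality and a union bound, a polynomial $n_0$ therefore ensures that, with probability at least $0.99$, for all $k$,
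\begin{gather}
|\Theta_k|\le\poly/\zeta,\qquad\bigl|\E[(X-\Theta_k\phi_k)\phi_k^\top]\bigr|\le\zeta,\label{eq:normal}\\
\|X-\Theta_k\phi_k\|^2\le\|X-\Theta\phi_k\|^2+\zeta(1+|\Theta|^2)\quad\text{for all }\Theta.\label{eq:oracle}
\end{gather}
We condition on this event.

\paragraph{Proof of (b).}
Let $t\in[k\Delta,(k+1)\Delta)$. The vector $\phi_k$ is $\cF_t$-measurable and vanishes outside $E_k$. Hence $\|X-\Theta\phi_k\|^2-\|(\bar X_t-\Theta\phi_k)\one_{E_k}\|^2$ does not depend on $\Theta$, and \eqref{eq:oracle} gives
\[
\|u_t\|^2\le\|(\bar X_t-\Theta\phi_k)\one_{E_k}\|^2+\zeta(1+|\Theta|^2).
\]
Taking $\Theta=0$ shows that $\|u_t\|\le2\sqrt d/\eta$. For $f$ as in (b), take $\Theta$ to be its matrix of Hermite coefficients. Then $|\Theta|\le3\sqrt d/\eta$ and $\Theta\phi_k=f(\hat W)\one_{E_k}$. Part (b) follows once $\zeta\le\eta^4/10$.

\paragraph{Proof of (a).}
Let $f$ be a scalar polynomial of degree at most $M$ in the cell increments, with $\|f(W)\|\le1$. Let $\nabla_sf$ be its gradient with respect to the increment over the cell containing $s$. The chain rule gives
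\[
\frac d{ds}\E f(H^s)=\E\langle\nabla_sf(H^s),u_s\rangle .
\]
We have $H^s=\hat W_{\cdot\wedge s}+(W-W_{\cdot\wedge s})$, and the second summand is Gaussian and independent of $\cF_s$. Hence $\E[\nabla_sf(H^s)\mid\cF_s]=f_s(G(\hat W_{\cdot\wedge s}))$, where $f_s$ is a deterministic polynomial of degree at most $M$ with coefficients bounded by $\poly$. For $s\in[k\Delta,(k+1)\Delta)$, the tower property now gives
\[
\frac d{ds}\E f(H^s)=\E\bigl[\langle f_s(G(V_{\cdot\wedge s})),\,X-\Theta_k\phi_k\rangle\one_{E_k}\bigr].
\]
If we replace $V_{\cdot\wedge s}$ by $V_{\cdot\wedge k\Delta}$, the right side is at most $\poly\cdot\zeta$ in absolute value, by \eqref{eq:normal}. To bound the cost of this replacement, note that $|X-\Theta_k\phi_k|\le\poly/\zeta$ and
\[
V_s-V_{k\Delta}=(s-k\Delta)(X-\Theta_k\phi_k)+B_s-B_{k\Delta}.
\]
Take $\Delta\le\zeta^4$. This increment then has $L^{2M}$ norm at most $\poly\cdot\sqrt\Delta$. Since $|G(V_{\cdot\wedge k\Delta})|\le R$ on $E_k$, the replacement costs at most $\poly\cdot\sqrt\Delta/\zeta\le\poly\cdot\zeta$.

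Integrating in $s$, we obtain $|\E f(H^s)-\E f(W)|\le\poly\cdot\zeta\,\|f(W)\|$ for every $f$ of degree at most $M$. If $f\ge0$, then $\|f(W)\|\le3^M\E f(W)$. A sufficiently small inverse polynomial $\zeta$ thus gives (a).

\paragraph{Proof of (c).}
Put $E:=E_{T/\Delta}$. The paths $V$ and $\hat W$ agree up to the first grid time at which the radius is exceeded, so $E^c$ implies $\sup_t|G(\hat W_{\cdot\wedge t})|>R$. By the Cauchy--Schwarz inequality,
\[
|G(\hat W_{\cdot\wedge t})|\le|G(W_{\cdot\wedge t})|+\Bigl(\int_0^T|u_s|^2\,ds\Bigr)^{1/2}.
\]
By Doob's inequality, the supremum has $L^2$ norm at most $\eta^2R$. Hence $\Pr(E^c)\le\eta^4$ and $\|\bar X_T\one_{E^c}\|\le\eta\sqrt d$.

The mean of $\hat\Theta$ is $\bar\Theta:=\E[\bar X_T\one_E\,\psi(\hat W)^\top]$. Its summands are polynomially bounded, so $|\hat\Theta-\bar\Theta|\le\eta\sqrt d$ with probability at least $0.99$. By (a), the Gram matrix $\Gamma:=\E[\psi(\hat W)\psi(\hat W)^\top]$ satisfies $\|\Gamma-I\|_{\mathrm{op}}\le\eta^2$. Writing $f=\Theta\psi$, we have
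\[
\bar\Theta-\Theta=\E\bigl[(\bar X_T\one_E-f(\hat W))\psi(\hat W)^\top\bigr]+\Theta(\Gamma-I).
\]
The first term has norm at most $\|\Gamma\|_{\mathrm{op}}^{1/2}\|\bar X_T\one_E-f(\hat W)\|$, and the second at most $3\eta\sqrt d$. Since $\|\hat q(W)-f(W)\|=|\hat\Theta-\Theta|$, part (c) follows. \qed

\subsection{Proof of Lemma~\ref{lem:subsample}}\label{prf:subsample}

\paragraph{The procedure.}
Among balls centered at observed points, find the smallest that contains more than half of the data. Round its center to $x_0\in\mathbb Z^d$. Let $\pi$ be the projection onto the ball of radius $r:=\kappa^{-1/4}\sqrt d$ around $x_0$. Apply $\pi$ to each observed point, and round the result to $x_0+\kappa\mathbb Z^d$. Draw $O_1,O_2,\dots$ from the resulting points, uniformly with replacement, and output $O_1,\dots,O_{n'}$.

\paragraph{A finite alphabet.}
By the Markov and Hoeffding inequalities, at least $90\%$ of the clean points lie within $4\sqrt d$ of $\mu$, except with probability $\min\{\kappa,0.005\}$. For each $s>0$, the corruption constraint provides a coupling $(X,\tilde X)$ of the two empirical measures with
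\begin{equation}\label{eq:coupling}
\E\min\{|X-\tilde X|,s\}\le\rho+s\eps .
\end{equation}
Taking $s=\sqrt d$ shows that at least $80\%$ of the observed points lie within $5\sqrt d$ of $\mu$. It follows that $|x_0-\mu|\le16\sqrt d$.

For the analysis, replace all observed points by $\mu$ on the exceptional event. This changes the output law by at most $0.005$ in TV. The pairs $(x_0,O_j)$ now take values in a fixed finite set, whose cardinality has logarithm $H\lesssim d\log(d/\kappa)$.

\paragraph{Approximate independence.}
Let $Z_m:=(x_0,O_1,\dots,O_m)$, and let $H_m$ be the conditional entropy of $O_{m+1}$ given $Z_m$. By exchangeability, $H_m$ is nonincreasing, and it lies in $[0,H]$. For any integer $K\ge1$, there is thus $m\le Kn'$ with $H_m-H_{m+n'}\le H/K$. Let $Q$ be the conditional law of $O_{m+1}$ given $Z_m$. The expected relative entropy between the conditional law of $(O_{m+1},\dots,O_{m+n'})$ and $Q^{\otimes n'}$ equals
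\[
\sum_{j=0}^{n'-1}(H_m-H_{m+j})\le n'H/K .
\]
Take $K=\lceil Cn'H\rceil$. By Pinsker's inequality and exchangeability, the output law is within TV distance $0.005$ of the mixture of the laws $Q^{\otimes n'}$. Each $Q$ has support of diameter at most $3r$.

\paragraph{Distance from $P$.}
Draw $O_{m+1}$ jointly with a clean point $X_J$, using the coupling in \eqref{eq:coupling} with $s=2r$, or any coupling on the exceptional event. The index $J$ is uniform and independent of the data and $Z_m$. Hence $X_J\sim P$. Since the clean samples are independent, mutual information satisfies
\[
I(X_J;Z_m)\le\frac1n\sum_{j=1}^nI(X_j;Z_m)\le\frac{(m+1)H}n\le\kappa^2
\]
for polynomially large $n$. Let $P'$ be the conditional law of $X_J$ given $Z_m$. By Pinsker's inequality, its expected TV distance from $P$ is at most $\kappa$. A maximal coupling, the Cauchy--Schwarz inequality and the fourth moment bound give $\E\,\sW_2(P',P)^2\lesssim\sqrt\kappa\,d$.

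The map $\pi$ is $1$-Lipschitz, its range has diameter $2r$, and $|x-\pi(x)|^2\le|x-x_0|^4/r^2$. Accounting in turn for rounding, corruption, the exceptional event and projection, we obtain
\[
\E\,\sW_2(Q,P')^2\le\E|O_{m+1}-X_J|^2\lesssim\kappa^2d+r(\rho+r\eps)+\kappa r^2+d^2/r^2\lesssim\sqrt\kappa\,d .
\]
The triangle inequality and Markov's inequality complete the proof. \qed

\subsection{Proof of Lemma~\ref{lem:whiten}}\label{prf:whiten}

Couple $X$ optimally with $X'\sim P$, independently of $\xi$. The vector $X'+\delta\xi$ is log-concave. Let $\mu$ be its mean and $\Sigma$ its covariance, so that $\delta^2I_d\preceq\Sigma\preceq2I_d$. The bound of \citet{gelbrich} gives an orthogonal matrix $O$ with
\[
|\E X-\mu|^2+\bigl|(\Sigma_Q+\delta^2I_d)^{1/2}-\Sigma^{1/2}O\bigr|^2\le\gamma^2d .
\]
Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance, and put $S_0:=(\hat\Sigma+\delta^2I_d)^{1/2}$. With the stated number of samples and probability at least $0.99$, both $|\hat\mu-\mu|$ and $|S_0-\Sigma^{1/2}O|$ are at most $2\gamma\sqrt d$.

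Obtain $S$ by capping the eigenvalues of $S_0$ at $\sqrt2$. This is the Frobenius projection onto an operator norm ball that contains $\Sigma^{1/2}O$, so $|S-\Sigma^{1/2}O|\le2\gamma\sqrt d$. Write $X'+\delta\xi=\mu+\Sigma^{1/2}OX_0$, where $X_0$ is isotropic and log-concave. Then
\[
\|S^{-1}(X+\delta\xi-\hat\mu)-X_0\|\le\delta^{-1}\bigl(\|X-X'\|+|\mu-\hat\mu|+|\Sigma^{1/2}O-S|\bigr)\le5\gamma\sqrt d/\delta .
\]
The support bound holds because $\hat\mu$ lies in the convex hull of the support of $Q$. \qed

\subsection{Proof of Corollary~\ref{cor:agnostic}}\label{prf:agnostic}

All implicit constants here depend only on $K$ and $T$. Choose $f$ whose loss $\beta^2$ is at most $\mathrm{OPT}_K(Q)+\eta^2d$. Let $Z$ solve $dZ_t=f_t(Z_t)\,dt+dW_t$ with $Z_0=0$. Gr\"onwall's inequality gives $\|Y_t-Z_t\|\lesssim\beta$ for $t\le2T$. Some $t\in[T,2T]$ has $\|\bar X_t-f_t(Y_t)\|\le\beta$, and for this $t$ we get $\|\bar X_t-f_t(Z_t)\|\lesssim\beta$.

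Let $W'$ be the piecewise linear interpolation of $W$ over the blocks on $[0,T]$, continued by $W$ afterwards. Let $Z'$ solve the same equation driven by $W'$. Since $\sup_s\|W_s-W'_s\|\le\sqrt{hd}$, Gr\"onwall's inequality gives $\|Z_t-Z'_t\|\lesssim\sqrt{hd}$.

Now $F(W):=\E[f_t(Z'_t)\mid\cF_T]$ is a block map, and $\|\bar X_T-F(W)\|\lesssim\beta+\sqrt{hd}$. Changing one block increment by $v$ moves $W'$ by at most $|v|$ at each time. Hence $\|\partial_iF\|_{\mathrm{op}}\le Ke^{2KT}$, which is at most $1/\eta$ if $C_{K,T}$ is large enough. Thus $Q$ is $(\alpha,\Lambda)$-regular with $\alpha\lesssim\beta/\sqrt d+\eta$ and $\Lambda=TKe^{2KT}$, and Theorem~\ref{thm:regular} gives the corollary. \qed

\end{document}
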